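# Two sample testing with mismeasured data is equivalent to classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Nafshi and Makar (2023) bounded the Maximum Mean Discrepancy (MMD) when an $\epsilon$ proportion of one sample is recorded as part of the other. We ask how much data of this kind it takes to show that two distributions differ, and we answer for every class of alternatives. Suppose the mislabeled points may depend on the sample. Then any reliable test yields a classifier that uses the same sample size and has balanced accuracy about $1/2+\epsilon$. Conversely, a classifier with accuracy $1/2+\epsilon+\delta$ yields a test, at a cost in sample size that depends only on $\delta$. The usual saving of testing over learning therefore disappears. If points are mislabeled independently, the saving is at most quadratic, and this is attained. For Hölder densities we find the exact minimax rates under both mechanisms. Finally, we show that the sharp lower bound on the MMD gives a nearly optimal test away from the identification boundary. Near the boundary, this bound suffers a curse of dimensionality for every kernel.

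## 1 Introduction

A two-sample test can detect a difference long before the difference can be described. For $s$-smooth densities in $d$ dimensions, tests based on the MMD (Gretton et al., 2012) detect differences of size $n^{-2s/(4s+d)}$ (Li and Yuan, 2024). The minimax excess risk of a classifier is much larger, of order $n^{-s/(2s+d)}$ (Yang, 1999). These guarantees presume that every point is recorded in the right group.

Nafshi and Makar (2023) dropped this presumption. In their model a possibly non-random $\epsilon$ proportion of one sample ends up in the other, as when patients with undiagnosed heart attacks are counted as healthy controls. They described sharp bounds on the MMD and proposed estimators of them. The purpose of such bounds is to decide whether the two distributions differ. Their analysis does not say how many samples this takes, or whether kernels are the right tool.

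In this paper we show that classification governs the answer. The amount of mislabeling that a test can withstand is essentially the margin by which a classifier, trained on clean data, can beat random guessing. No assumption on the sample space or the alternatives is needed.

**We make four contributions.** **(1)** We prove this equivalence when the mislabeled points may depend on the sample. **(2)** Under independent mislabeling, we prove that it holds with a quadratic loss in sample size, which cannot be avoided. **(3)** For Hölder densities we determine the minimax rates under both mechanisms, including logarithmic factors. **(4)** We show when the sharp lower bound on the MMD is nearly optimal and when it is uninformative.

**Related work.** Schrab and Kim (2025) give robust kernel tests that are optimal when separation is measured by a fixed MMD. Contamination is known to make testing as hard as learning in particular Gaussian problems (Diakonikolas and Kane, 2021), where adaptivity of the adversary also matters (Canonne et al., 2023). Those results concern specific models and let the adversary replace points. Ours cover every class and allow only changes of label.

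Rates between testing and estimation appear, up to logarithms, in tolerant testing (Canonne et al., 2022; Kania et al., 2025) and robust signal detection (Li and Neykov, 2026). They also appear in private testing (Acharya et al., 2018; Kim, 2026). The exponents in theorem 3(a) will be familiar from these works. What is new there is that label changes alone force them, measured from the exact identification boundary.

Gerber et al. (2023) prove that classifier-based tests are optimal for several clean problems. General reductions from learning to refutation, with a polynomial loss in sample size, are due to Vadhan (2017) and Kothari and Livni (2018). Bun et al. (2026) give related connections. Our reduction loses no samples. It combines the hybrid argument of Yao (1982) with Cover's (1965) observation that Lipschitz functions of a binary sequence define predictors. Our converse runs a learner on all labelings, as in Hopkins et al. (2022).

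Theorem 2 uses the conditioning argument of Raghavendra and Tan (2012), which Blanc and Valiant (2025) applied to compare adversaries. Theorem 3(b) builds on unbiased estimation and moment matching (Lepski et al., 1999). One-sided moment matching is due to Juditsky and Nemirovski (2002). Blanchard et al. (2018) used it to prove a lower bound with a $\log^{3/2}$ factor for testing an orthant.

## 2 Preliminaries

The clean samples $X$ and $Y$ are drawn from a pair $P=(P_X,P_Y)$ on a standard Borel space. As is common in distribution testing, their sizes are independent Poisson variables with mean $n$. Equivalently, there are $N\sim\mathrm{Poi}(2n)$ points $z_i$ drawn from $M=(P_X+P_Y)/2$, with labels $\sigma_i=+1$ for $X$ and $\sigma_i=-1$ for $Y$. Given the points, the labels are independent with means $r(z_i)$, where $r\,dM=d(P_X-P_Y)/2$.

We observe unordered samples $X',Y'$, obtained by moving some points from $X$ to $Y$. The observed labels thus satisfy $\sigma'\le\sigma$. We distinguish two mechanisms.

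- **Adaptive.** At most $m=\lfloor\epsilon n\rfloor$ points are moved, by an arbitrary rule that may depend on $X$ and $Y$.
- **Oblivious.** A function $q$ with $\int q\,dP_X\le\epsilon$ is fixed, and each $x\in X$ is moved independently with probability $q(x)$. With $\Gamma=qP_X$, the observed samples are independent Poisson processes with intensities $n(P_X-\Gamma)$ and $n(P_Y+\Gamma)$.

Both occur in Nafshi and Makar (2023). Their main experiments choose the moved points after seeing the data, while their concentration bounds treat the observations as independent.

Let $\mathcal A$ be a class of alternative pairs. The null class is any set of pairs with $P_X=P_Y$ that contains $(M,M)$ for every $P\in\mathcal A$. The *risk* of a test is the sum of its two worst-case error probabilities, over pairs and contaminations. We write $R_{\rm ad}(n,\epsilon)$ and $R_{\rm ob}(n,\epsilon)$ for the infimum of the risk over tests.

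**Definition 1.** A classifier is a measurable function $f$ with values in $[0,1]$. Its *advantage* is $\mathrm{adv}_P(f)=\int f\,d(P_X-P_Y)$, so its balanced accuracy is $(1+\mathrm{adv}_P(f))/2$. A learner maps clean samples of mean size $n$ to a classifier $\hat f$. The learning curve of $\mathcal A$ is
$$A(n)=\sup_{\text{learners}}\ \inf_{P\in\mathcal A}\ \mathbb E\,\mathrm{adv}_P(\hat f).$$

We write $\mathrm{TV}=\sup_f\mathrm{adv}_P(f)$ for the total variation distance. Positive constants $c,C$ may change from line to line.

## 3 Theory

We first locate the boundary of what is identifiable.

**Claim 1.** *Under oblivious contamination, $P$ can produce the same observed distribution as some pair $(Q,Q)$ if and only if $\mathrm{TV}\le2\epsilon$.*

*Proof.* Equal intensities give $P_X-P_Y=2(\Gamma-\Gamma_0)$, where $\Gamma_0$ is the contamination of $(Q,Q)$. Hence $\mathrm{TV}\le2\epsilon$. Conversely, take $Q=M$, $\Gamma=(P_X-P_Y)_+/2$ and $\Gamma_0=(P_X-P_Y)_-/2$. ∎

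**Adaptive contamination.** Claim 1 compares $2\epsilon$ with the advantage of the best classifier. Our main result is that in finite samples it must be compared with the best advantage that can be *learned*.

**Theorem 1.** *Let $\mathcal A$ be any class of alternatives, $0<\epsilon<1/2$ and $\delta,\beta\in(0,1)$.*

*(a) With $R=R_{\rm ad}(n,\epsilon)$,*
$$A(n)\ge 2\epsilon(1-R)-\sqrt{2/n}\qquad\text{and}\qquad A(n)\ge\epsilon(1-R).$$

*(b) If $A(n_0)>2\epsilon+\delta$, then $R_{\rm ad}(n,\epsilon)\le\beta$ and $R_{\rm ob}(n,\epsilon)\le\beta$ whenever*
$$n\ge C_\beta\,\frac{n_0+\log(2/\delta)}{\delta^2}.$$
*The constant depends only on $\beta$.*

All remaining proofs are in the appendix. At fixed $\epsilon$, the theorem places the sample complexity of testing between those of learning to advantages just below and just above $2\epsilon$. The constants do not depend on the class or the dimension. Part (a) also limits every valid confidence interval for the MMD, since an interval that excludes zero is a test.

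**Oblivious contamination.** Independent errors leave testing some of its advantage, and we can say how much.

**Theorem 2.** *(a) If the distributions in $\mathcal A$ have densities with respect to a common $\sigma$-finite measure, then for every $\eta>0$,*
$$A(n^2/\eta^2)\ge2\epsilon\big(1-R_{\rm ob}(n,\epsilon)-\eta\big)-5/\sqrt n .$$

*(b) Fix $\epsilon<1/2$ and $\beta>0$. For every large $K$ there is a class with $A(n)\le2n/K$ for all $n$ and $R_{\rm ob}(C_{\epsilon,\beta}\sqrt K,\epsilon)\le\beta$.*

Part (b) shows that the square in part (a) is necessary. By theorem 1(a), the same class needs order $K$ samples under adaptive contamination.

**Exact rates for smooth densities.** Fix $s>0$, $d\ge1$ and $B\ge2$. Let $\mathcal H$ consist of the pairs of densities on $[0,1]^d$ that are bounded by $B$ and whose difference $\Delta=p_X-p_Y$ has $s$-Hölder norm at most $B$. The nulls are the pairs in $\mathcal H$ with $\Delta=0$.

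Let $\delta_{\rm ad}$ and $\delta_{\rm ob}$ be the infimum of those $\delta\ge0$ for which the minimax risk against $\{P\in\mathcal H:\mathrm{TV}\ge2\epsilon+\delta\}$ is at most $1/3$. They measure how closely a test can approach the boundary in claim 1.

**Theorem 3.** *There is $\epsilon_0(s,d,B)>0$ such that the following hold for $0\le\epsilon\le\epsilon_0$ and large $n$.*

*(a) Uniformly in $\epsilon$,*
$$\delta_{\rm ad}\asymp n^{-\frac{2s}{4s+d}}+\Big(\frac\epsilon n\Big)^{\frac s{2s+d}}+\min\Big\{\Big(\frac{\epsilon^2}n\Big)^{\frac s{4s+d}},\ n^{-\frac s{2s+d}}\Big\}.$$

*(b) Let $\epsilon\asymp n^{-a}$ for a fixed $a\ge0$, excluding only the case $a=2s/d<1/2$. With $n_*=n\log^3n$,*
$$\delta_{\rm ob}\asymp n^{-\frac{2s}{4s+d}}+\min\Big\{\sqrt\epsilon,\ \Big(\frac{\epsilon^2}{n_*}\Big)^{\frac s{4s+d}},\ n_*^{-\frac s{2s+d}}\Big\}.$$

For fixed $\epsilon>0$, the adaptive rate equals the classification rate. Independence of the errors is worth exactly a factor $\log^3n$ in sample size.

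For vanishing $\epsilon$ the two mechanisms can be far apart. When $d>4s$, the clean rate survives $n^{d/(4s+d)}$ oblivious errors but only $n^{4s/(4s+d)}$ adaptive ones. As $d$ grows, these exponents tend to $1$ and $0$.

## 4 Approach

Both directions of theorem 1 are explicit. Let $\varphi\in[0,1]$ be the rejection probability of a test. Let $\varphi^+(z,\sigma)$ and $\varphi^-(z,\sigma)$ be its maximum and minimum over all adaptive contaminations of the labeled sample $(z,\sigma)$. For $u\in[0,1]$ define
$$T(z,\sigma)=\min\Big\{2\epsilon n,\ \min_{\tau:\ \varphi^+(z,\tau)\le u}\Big[d_H(\sigma,\tau)+\tfrac12\Big|\sum_i\tau_i\Big|\Big]\Big\}.\tag{1}$$
Here $d_H$ is the Hamming distance, and an empty minimum is $\infty$. Thus $T$ measures the distance to labelings that the test accepts however they are contaminated. We classify a new point by asking which of its two labels increases this distance.

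> **Algorithm 1: a classifier from a test.**
> 1. Draw $t$ and $u$ independently and uniformly from $[0,1]$.
> 2. Keep each training label with probability $t$, and otherwise replace it by a fair coin. Call the result $S$.
> 3. Return $\hat f(z)=\frac12+\frac12\big[T(S\cup\{(z,+1)\})-T(S\cup\{(z,-1)\})\big]$.

> **Algorithm 2: a test from a learner.**
> 1. Let $J=\lceil(2/\delta)\log(4/\beta)\rceil$. Independently assign each point to one of $J$ training blocks, with probability $n_0/n$ each, or else to a validation set.
> 2. Run the learner on every labeling of every block. Let $\mathcal F$ be the set of outputs.
> 3. Reject if $\max_{f\in\mathcal F}\sum_{\text{validation}}\sigma'_if(z_i)>n\delta/8$.

**Tests based on the MMD.** For a kernel $k$, consider the empirical sharp lower bound with fractional relabelings:
$$\widehat L=\min\Big\{\Big\|\frac1n\sum_i\tau_i\,k(z_i,\cdot)\Big\|:\ \sigma_i'\le\tau_i\le1,\ \sum_i(\tau_i-\sigma_i')\le2m\Big\}.$$
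This is a convex program. We reject when $\widehat L$ exceeds the $0.9$ quantile of the same norm under independent fair signs $\tau_i$, given the points. The true labels are feasible, so the level is at most $0.1$ under every adaptive contamination.

**Proposition 4.** *(a) With a Gaussian kernel of suitable bandwidth, this test has adaptive risk at most $1/3$ against the pairs in $\mathcal H$ with*
$$\mathrm{TV}\ge C\Big[\epsilon+n^{-\frac{2s}{4s+d}}+\Big(\frac{\epsilon\log n}n\Big)^{\frac s{2s+d}}+\Big(\frac{\epsilon^2\log n}n\Big)^{\frac s{4s+d}}\Big].$$

*(b) Fix $d$ and a small $\epsilon>0$. For every small $\delta$ there is a family of smooth pairs with $\mathrm{TV}=2\epsilon+\delta$ that can be tested with $O(\delta^{-2}\log(1/\delta))$ samples. Yet for every measurable kernel bounded by $\kappa$, some member has an oblivious contamination whose population sharp lower bound on the MMD is at most $C\sqrt\kappa\,\delta^{(d+2)/4}$.*

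The separation in (a) is within a factor $O(\sqrt{\log n})$ of the optimum $2\epsilon+\delta_{\rm ad}$. In (b), the sharp lower bound stays below the usual error bar $\sqrt{\kappa/n}$ until $n\gtrsim\delta^{-(d+2)/2}$.

## 5 Conclusion

We showed that detecting a difference through mislabeled data requires learning where the difference lies. The reduction to learning costs no samples under adaptive contamination, and at most squares the sample size under oblivious contamination.

Our results have several limits. They concern Poisson sample sizes, and algorithms 1 and 2 take exponential time. The tests in theorem 3 use the value of $s$, and one boundary exponent is left open. A natural next question is which efficient learners yield efficient tests.

## A Proof for theorem 1

We use three standard facts about a Poisson process $S$ with finite intensity $\nu$ (see Last and Penrose, 2017).

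- *Mecke's formula:* $\mathbb E\sum_{x\in S}g(x,S\setminus\{x\})=\int\mathbb E\,g(x,S)\,\nu(dx)$.
- *Poincaré's inequality:* $\operatorname{Var}G(S)\le\int\mathbb E\,[G(S\cup\{x\})-G(S)]^2\,\nu(dx)$.
- *Bernstein's inequality:* if $|g|\le b$, then $\sum_{x\in S}g(x)$ deviates from its mean by more than $y$ with probability at most $2\exp\big(-y^2/(2\int g^2d\nu+2by)\big)$.

**Part (a).** Fix a test $\varphi$ with risk $\beta$ and a pair $P\in\mathcal A$. Let $\mathbb E_t$ denote expectation when the points come from $M$, the labels have means $t\,r(z_i)$, and $u$ is uniform. Then $t=1$ corresponds to $P$ and $t=0$ to the null $(M,M)$. The adversary may choose the contamination that maximizes or minimizes $\varphi$, so
$$\mathbb E_1\varphi^--\mathbb E_0\varphi^+\ge1-\beta.\tag{2}$$

First we show that $T$ separates the hypotheses. If $\varphi^+(z,\sigma)\le u$, we may take $\tau=\sigma$ in (1). Therefore
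$$T\le2\epsilon n\,\mathbf 1\{\varphi^+>u\}+\tfrac12\Big|\sum_i\sigma_i\Big|.$$

Now suppose that $\varphi^-(z,\sigma)>u$ and $\varphi^+(z,\tau)\le u$. Let $J_+$ count the indices with $\sigma_i>\tau_i$, and $J_-$ those with $\sigma_i<\tau_i$. If both counts were at most $m$, the coordinatewise minimum of $\sigma$ and $\tau$ would be a contamination of each. Its value of $\varphi$ would be both greater than $u$ and at most $u$. Hence $\max(J_+,J_-)\ge m+1>\epsilon n$, that is,
$$2\epsilon n<2\max(J_+,J_-)=d_H(\sigma,\tau)+\tfrac12\Big|\sum_i\sigma_i-\sum_i\tau_i\Big|.$$
By the triangle inequality,
$$T\ge2\epsilon n\,\mathbf 1\{\varphi^->u\}-\tfrac12\Big|\sum_i\sigma_i\Big|.$$
Under both hypotheses $\sum_i\sigma_i$ has mean zero and variance $2n$. With (2), this gives
$$\mathbb E_1T-\mathbb E_0T\ge2\epsilon n(1-\beta)-\sqrt{2n}.\tag{3}$$

Next we identify the left side of (3) as an advantage. Changing one label changes $T$ by at most $1$, because the set of admissible $\tau$ depends only on $z$ and $u$. So the function $\hat f$ in algorithm 1 takes values in $[0,1]$.

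Given $z$ and $u$, the expectation of $T$ is a polynomial in $t$ with derivative
$$\sum_i\tfrac12\,r(z_i)\,\mathbb E\big[T|_{\sigma_i=+1}-T|_{\sigma_i=-1}\big].$$
This is bounded by $N$, so we may differentiate under the expectation. Mecke's formula yields
$$\frac d{dt}\mathbb E_tT=n\,\mathbb E_t\int(2\hat f-1)\,r\,dM=n\,\mathbb E_t\,\mathrm{adv}_P(\hat f).$$
Given $t$, the sample $S$ in algorithm 1 has exactly the law used in $\mathbb E_t$. Integrating over $t$ shows that the expected advantage of the algorithm is $(\mathbb E_1T-\mathbb E_0T)/n$. The algorithm does not depend on $P$. So (3), with $\beta\downarrow R$, proves the first inequality.

For the second, replace (1) by $T=\min\{\epsilon n,\min_\tau d_H(\sigma,\tau)\}$, over the same set of $\tau$. Then $\epsilon n\mathbf 1\{\varphi^->u\}\le T\le\epsilon n\mathbf 1\{\varphi^+>u\}$, and the rest of the argument is unchanged. ∎

**Part (b).** We isolate the validation step for later use.

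**Lemma 1.** *Let the validation set retain each point independently with a fixed probability of at least $1-\delta/8$. Let $\mathcal F$ be a finite set of classifiers that is independent of the clean validation sample. Under either mechanism, the following holds outside an event of probability $C\,\mathbb E|\mathcal F|\,e^{-cn\delta^2}$. Step 3 of algorithm 2 accepts if $P_X=P_Y$, and rejects if some $f\in\mathcal F$ has advantage at least $2\epsilon+\delta/2$.*

*Proof.* Let $V(f)$ and $V'(f)$ be the validation sums with clean and observed labels. Apply Bernstein's inequality and a union bound. Outside an event of the stated probability, every $V(f)$ is within $n\delta/8$ of its mean, and the number $m'$ of moved points is less than $n(\epsilon+\delta/16)$.

We always have $V-2m'\le V'\le V$. Under the null, $V'(f)\le n\delta/8$. If $f$ has advantage at least $2\epsilon+\delta/2$, then $V(f)\ge n(2\epsilon+\delta/4)$, so $V'(f)>n\delta/8$. ∎

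Advantage is linear in $f$, so we may average out the learner's internal randomness. Advantage is also at most $1$. Hence, on a block with its true labels, the learner reaches $2\epsilon+\delta/2$ with probability at least $\delta/2$. The clean blocks are independent, so $\mathcal F$ contains such a classifier with probability at least $1-\beta/4$.

The set $\mathcal F$ depends only on the unlabeled training points. A block has $\mathrm{Poi}(2n_0)$ points, so $\mathbb E|\mathcal F|\le Je^{2n_0}$. For the stated $n$, we have $Jn_0\le\delta n/8$, and the exceptional probability in lemma 1 is at most $\beta/4$. The risk is therefore at most $\beta$. ∎

## B Proof for theorem 2

**Part (a).** Let $n_1=n^2/\eta^2$, and draw $P$ from a finitely supported prior on $\mathcal A$. Draw $t$ uniformly from $[0,n_1]$. Then draw a clean training sample $S_0$ from $P$, with $\mathrm{Poi}(2t)$ points in total. Its size takes any given value with probability at most $1/(2n_1)$.

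For a fresh labeled point, put $\mu(z)=\mathbb E[\sigma\mid z,S_0]$. Since $\mathbb E\mu=0$, the classifier $\mathbf 1\{\mu>0\}$ has average advantage
$$\alpha=2\,\mathbb E\mu_+=2\,\mathbb E\mu_-.$$
A learner with mean sample size $n_1$ can simulate $S_0$ by thinning.

We show that the labels of a new sample are nearly independent given $S_0$ and the new points. Let $H_j\le\log2$ be the conditional entropy of a label given its point and $j$ other labeled points. By exchangeability, $H_j$ is nonincreasing.

Suppose that $|S_0|=j$ and that the new sample has $N\ge1$ points. Compare the conditional law of its labels with the product law having means $\mu(z_i)$. The expected Kullback–Leibler divergence is
$$NH_j-H(\sigma_1,\dots,\sigma_N\mid S_0,z_1,\dots,z_N)\le N(H_j-H_{j+N-1}).$$
The inequality follows from the chain rule, after conditioning each label on all the others. The differences $H_j-H_{j+N-1}$ sum over $j$ to at most $(N-1)\log2$. Averaging over $j$ and $N\sim\mathrm{Poi}(2n)$ bounds the divergence by $2n^2\log2/n_1$. By Pinsker's inequality, the two joint laws are within total variation $\eta$.

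Now consider two experiments.

- In experiment 1, contaminate $P$ with $q_1=\mu_+/(1+\mu_+)$.
- In experiment 0, contaminate $(M,M)$ with $q_0=\mu_-$.

The first rule turns a label of mean $\mu$ into one of mean $-\mu_-$. The second does the same to a fair label. The points and $S_0$ have the same joint law in both experiments. Hence the observed data have laws within total variation $\eta$.

It remains to enforce the budget. Let $e_1=\int q_1\,dP_X$ and $e_0=\int q_0\,dM$, so that $\mathbb Ee_0=\alpha/2$. In experiment $i$, given $P$ and $S_0$, the statistic $\hat e=(|Y'|-|X'|)/(2n)$ has mean $e_i$ and variance $1/(2n)$.

Let $w(x)$ be $1-x/\epsilon$ clipped to $[0,1]$. It vanishes when the budget is exceeded. So a test of risk $\beta$ satisfies
$$\beta\ge\mathbb E_0[\varphi\,w(e_0)]+\mathbb E_1[(1-\varphi)\,w(e_1)].$$
Exchanging $w(e_i)$ and $w(\hat e)$ costs at most $1/(\epsilon\sqrt{2n})$. Make this exchange in both terms, replace $\mathbb E_1$ by $\mathbb E_0$ at cost $\eta$, and exchange back. This gives
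$$\beta\ge\mathbb E\,w(e_0)-\eta-\frac3{\epsilon\sqrt{2n}}\ge1-\frac\alpha{2\epsilon}-\eta-\frac3{\epsilon\sqrt{2n}}.$$
Thus $\alpha\ge2\epsilon(1-\beta-\eta)-5/\sqrt n$ for every finitely supported prior.

Finally, a learner is a $[0,1]$-valued function of the sample and the query point. By domination, these functions form a weak\* compact convex set, on which each expected advantage is continuous and linear. The minimax theorem gives one learner that achieves the bound for all $P\in\mathcal A$. ∎

**Part (b).** For $\theta\in\{\pm1\}^K$, let $P_X$ be uniform on the points $(j,\theta_j)$ and $P_Y$ uniform on the points $(j,-\theta_j)$, for $j\le K$. Take $\theta$ uniformly random. An index unseen in training contributes zero expected advantage, and a seen index contributes at most $1/K$. So $A(n)\le2n/K$.

To test, let $I$ be the set of $j$ for which $(j,1)$ and $(j,-1)$ each hold exactly one observed point. Let $W$ be the sum over $j\in I$ of the product of these two observed labels. Under any null, the labels are conditionally independent with nonpositive means. Hence, given the points, $W$ has nonnegative mean and variance at most $|I|$.

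Under an alternative, $I$ contains each $j$ independently with probability $p=(n/K)^2e^{-2n/K}$. The product at $j$ has mean $-(1-2q(j,\theta_j))$. Therefore $\mathbb EW\le-(1-2\epsilon)Kp$ and $\operatorname{Var}W\le Kp$.

Reject when $W<-\sqrt{2|I|/\beta}$. By Chebyshev's inequality, the risk is at most $\beta$ once $Kp$ is a large constant. This holds for $n=C_{\epsilon,\beta}\sqrt K$. ∎

## C Proof for theorem 3(a)

A *cell* is a cube of side $h$ in a regular grid. We write $K=h^{-d}$ and $\lambda=n/K$. On any cube of side $x$, Taylor's theorem approximates $\Delta$ within $Cx^s$ by a polynomial of degree less than $s$. The next lemma follows an argument of Arias-Castro et al. (2018).

**Lemma 2.** *There is an integer $\ell=\ell(s,d)$ with the following property. Suppose $1/(\ell h)$ is an integer. Let $\mathcal S$ be averaging over cells, or convolution with the $N(0,h^2I)$ density. Then, with $\Delta$ extended by zero,*
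$$\|\mathcal S\Delta\|_{L^1([0,1]^d)}\ge\mathrm{TV}-Ch^s.$$

*Proof.* Let $Q$ be a grid cube of side $\ell h$. By scaling and finite dimensionality, for large $\ell$ every polynomial $p$ of degree less than $s$ satisfies $\|\mathcal S(p\mathbf 1_Q)-p\mathbf 1_Q\|_1\le\frac12\|p\mathbf 1_Q\|_1$. Apply this to the Taylor polynomials of $\Delta$ and sum over $Q$. Since $\mathcal S$ contracts $L^1$, we get $\|\mathcal S\Delta-\Delta\|_1\le\frac12\|\Delta\|_1+Ch^s$. Finally, $\|\Delta\|_1=2\,\mathrm{TV}$. ∎

**Upper bound for $\epsilon\ge n^{-s/(2s+d)}$.** The Hölder ball has a $\delta/2$-net $\{\Delta_i\}$ in the supremum norm with logarithmic size $O(\delta^{-d/s})$. One of the classifiers $\mathbf 1\{\Delta_i>0\}$ has advantage at least $\mathrm{TV}-\delta/2$. Lemma 1 gives $\delta_{\rm ad}\lesssim n^{-s/(2s+d)}$.

**Upper bound for $\epsilon<n^{-s/(2s+d)}$.** Suppose $\mathrm{TV}\ge\rho$, and take $K\asymp\rho^{-d/s}$ so that the error term in lemma 2 is at most $\rho/2$. Let $U_j,V_j$ be the clean counts in cell $j$. Put $\theta_j=\mathbb E(U_j-V_j)$ and $v_j=\mathbb E(U_j+V_j)\le2B\lambda$. Then $\sum_j|\theta_j|\ge n\rho/2$.

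Let $D_N$ be a sum of $N$ independent signs with mean $x$, and let $G_N(x)=\mathbb E|D_N|$. We use the centered $\ell_1$ statistic $\sum_jW_j$, where
$$W_j=|U_j-V_j|-G_{U_j+V_j}(0).$$
It has mean zero under the null, and moving one point changes it by at most $2$.

We have $G_N'(x)=N\,\mathbb E\operatorname{sign}D_{N-1}$. For $i\ge1$, the function $\mathbb E\operatorname{sign}D_i$ is odd and increasing in $x$. Its derivative is at least $\frac i2\Pr(|D_{i-1}|\le1)$, which is at least $c\sqrt i$ when $|x|\le1/(2\sqrt i)$. Integrating twice gives
$$G_N(x)-G_N(0)\ge c\min(N^{3/2}x^2,\ N|x|)\qquad(N\ge2).$$
For $N\le1$ the difference is zero.

Given their number, the labels in cell $j$ are independent with mean $\theta_j/v_j$. That number is at least $\max(2,v_j/2)$ with probability at least $c\min(1,v_j^2)$. With $\Lambda=1+\sqrt\lambda$, it follows that
$$\mathbb EW_j\ge c\,\frac{\theta_j^2}{\Lambda+|\theta_j|}.$$
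By convexity, $\sum_j\mathbb EW_j\ge c\min(n\lambda\rho^2/\Lambda,\ n\rho)$.

Poincaré's inequality gives $\operatorname{Var}W_j\le4v_j$. Also $|W_j|\le U_j+V_j$, and $W_j=0$ unless $U_j+V_j\ge2$, so $\operatorname{Var}W_j\le2v_j^2$. The statistic therefore has standard deviation $O(\sqrt K\lambda/\Lambda)$, which is also $O(\sqrt n)$.

Reject when the observed statistic exceeds $C(\sqrt K\lambda/\Lambda+\epsilon n)$. This succeeds if
$$\rho^2\ge C\big(\sqrt K/n+\epsilon K/n+\epsilon\sqrt{K/n}\big)\qquad\text{and}\qquad\rho\ge C(\epsilon+n^{-1/2}).$$
In the present range $\epsilon\le(\epsilon^2/n)^{s/(4s+d)}$. So both conditions hold when $\rho$ is a large multiple of the claimed rate. The test also works under oblivious contamination, by Markov's inequality for the number of moved points.

**Lower bound.** Split the unit cube into halves $\Omega_1,\Omega_2$. Call a family of pairs *local* if $p_X+p_Y=2$ and $\Delta$ is supported in $\Omega_1$ with Hölder norm at most $B/2$.

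**Lemma 3.** *Suppose a local family has $\mathrm{TV}\ge\rho$, and that testing it against the uniform null has minimax risk at least $0.4$ at some contamination level $\epsilon_1\le\epsilon$. Then, under the same mechanism, the minimax excess at level $\epsilon$ is at least $\rho-2\epsilon_1-20/\sqrt n$.*

*Proof.* Fix smooth probability densities $g_+,g_-$ with disjoint supports in $\Omega_2$, and let $\epsilon_2=(\epsilon-\epsilon_1-10/\sqrt n)_+$. Add $2\epsilon_2(g_+-g_-)$ to each $\Delta$. For small $\epsilon_0$ the new pairs lie in $\mathcal H$, and they have $\mathrm{TV}\ge\rho+2\epsilon_2$.

Given data for the local problem, replace the points in $\Omega_2$ by Poisson samples with intensities $n(1-\epsilon_2g_-)$ and $n(1+\epsilon_2g_-)$. These arise from the null through $\Gamma=\epsilon_2g_-$, and from the new alternative through $\Gamma=\epsilon_2g_+$. In both cases $\mathrm{Poi}(n\epsilon_2)$ further points are moved.

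The oblivious budget is respected, and the adaptive budget is exceeded with probability at most $0.01$. A test with risk $0.35$ for the new pairs would thus give one with risk $0.37$ for the local family, which is impossible. ∎

We also need a likelihood identity. Let $L_g$ be the likelihood ratio of the intensities $n(1\pm g/2)$ against $g=0$. Then
$$\mathbb E_0L_gL_{g'}=\exp\Big(\frac n2\int gg'\Big).\tag{4}$$

Place copies $\psi_j$ of a smooth bump with integral zero and $|\psi_j|\le1$ in the cells inside $\Omega_1$. Let $\Delta=t\sum_ju_j\psi_j$, with independent fair signs $u_j$ and $t=c_0h^s$. For small $c_0$ this is a local family with $\mathrm{TV}\ge c_1t$ and $K\asymp t^{-d/s}$.

*First term.* By (4), the chi-squared divergence of the mixture from the null is at most $\exp(K\lambda^2t^4)-1$. This is small for $t=cn^{-2s/(4s+d)}$. Apply lemma 3 with $\epsilon_1=0$.

*Other terms.* The quantity $\mathbb E\,|\mathbb E[u_j\mid\text{data}]|$ equals the total variation distance between the laws of the data in cell $j$ under $u_j=1$ and $u_j=-1$. This distance is $O(t\lambda)$ by coupling the two Poisson processes, and $O(t\sqrt\lambda)$ by the Hellinger bound. Averaging over the signs gives
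$$A(n)\le Ct^2\min(\lambda,\sqrt\lambda).$$

Let $t$ be a small multiple of the second or third term of the rate. In either case $t^2\min(\lambda,\sqrt\lambda)\le c\epsilon$ and $t\sqrt\lambda\le c$, with $c$ as small as we wish. So $A(n)\le\epsilon_1/2$ for $\epsilon_1=\min(\epsilon,c_1t/4)$. By theorem 1(a), the risk at level $\epsilon_1$ is at least $1/2$.

For each of the three terms, lemma 3 now gives $\delta_{\rm ad}\ge c_1t/2-20/\sqrt n$. The largest of the three values of $t$ is much greater than $n^{-1/2}$, which completes the proof. ∎

## D Proof for theorem 3(b)

For a set $G$ inside a cell, let $U,V$ now be the *observed* counts. Their difference has mean $\theta(G)=n\big(\int_G\Delta-2\Gamma(G)\big)$, and their sum has mean $v(G)\le2B\lambda$. Under the null, $\theta(G)\le0$ for all $G$, and the cell means satisfy $\sum_j|\theta_j|\le2\epsilon n$.

**Upper bound for $a\ge\min(1/2,\,2s/d)$.** If $d\le4s$, then $a\ge1/2$, and the test of appendix C attains $n^{-2s/(4s+d)}$.

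If $d>4s$, then $a>2s/d$, and the minimum in the theorem equals $\sqrt\epsilon$. Use the statistic $\sum_j[(U_j-V_j)^2-U_j-V_j]$. It has mean $\sum_j\theta_j^2$ and variance $\sum_j(4v_j\theta_j^2+2v_j^2)$. Under the null the mean is at most $4B\lambda\epsilon n$.

If $\mathrm{TV}\ge\rho\ge8\epsilon$ and $K\asymp\rho^{-d/s}$ as before, lemma 2 and Cauchy–Schwarz make the mean at least $c\lambda n\rho^2$. Chebyshev's inequality separates the two cases when $\rho^2\ge C(\epsilon+\sqrt K/n)$. This is the claimed rate.

**Upper bound for $a<\min(1/2,\,2s/d)$.** The claimed rate is now of order
$$\delta_*=\min\{(\epsilon^2/n_*)^{s/(4s+d)},\ n_*^{-s/(2s+d)}\}.$$
We take $K\asymp\delta_*^{-d/s}$, so that $n^c\le K\le n^{1-c}$. For a small constant $\eta$, define the entire function
$$F(x)=\cosh\sqrt{x/\omega}-1,\qquad\omega=\frac{\sqrt\lambda}{(\eta\log n)^{3/2}}.$$
For $x\le0$ we have $-2\le F(x)\le0$ and $F(x)^2\le|x|/\omega$. For $x\ge0$ we have $F(x)\ge x/(2\omega)$.

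**Lemma 4.** *For $p\in\{1,2\}$ there is a statistic $\widehat F_p(U,V)$ with mean $F(\theta)^p$. Given $C_1,\gamma>0$, we can choose $\eta$ so that $\mathbb E\widehat F_p^2\lesssim n^\gamma$ whenever $v\le2B\lambda$ and $\theta\le C_1\sqrt{\lambda\log n}$.*

*Proof.* The function $F^p$ has exponential type zero. So the series $\mathcal B(y)=\sum_{j\ge0}(F^p)^{(j)}(0)\,y^{-j-1}$ converges for $y\ne0$, and
$$F^p(x)=\frac1{2\pi i}\oint_{|y|=1}e^{xy}\,\mathcal B(y)\,dy.$$
Define the real statistic $\widehat F_p$ by replacing $e^{xy}$ with $E_y=(1+y)^U(1-y)^V$.

The Poisson generating function gives $\mathbb EE_y=e^{\theta y}$ and $\mathbb EE_yE_{y'}=e^{\theta(y+y')+vyy'}$. A standard complex Gaussian $\zeta$ satisfies $\mathbb Ee^{y\zeta+y'\bar\zeta}=e^{yy'}$. Hence $\widehat F_p$ is unbiased, and
$$\mathbb E\widehat F_p^2=\mathbb E\,|F(\theta+\sqrt v\,\zeta)|^{2p}.$$

The identity $(\operatorname{Re}\sqrt x)^2=(|x|+\operatorname{Re}x)/2$ gives $|F(\theta+y)|\le2\exp\sqrt{(\theta_++|y|)/\omega}$. By Young's inequality, the last integrand is therefore at most
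$$16\exp\big(C\eta^{3/4}\log n+C(\eta\log n)^{3/4}|\zeta|^{1/2}\big)\le16\exp\big(C'\eta^{3/4}\log n+|\zeta|^2/2\big).$$
Since $\mathbb Ee^{|\zeta|^2/2}=2$, the lemma follows. ∎

Each test below uses at most $n^C$ sets $G$. It rejects at once if one of them has $U-V>\frac12C_1\sqrt{\lambda\log n}$. For large $C_1$, Bernstein's inequality shows that this has probability $o(1)$ under the null. It has probability $1-o(1)$ if some $\theta(G)>C_1\sqrt{\lambda\log n}$. We may therefore assume that lemma 4 applies to every set, with $\gamma$ as small as needed.

*Case $a>s/(2s+d)$.* Sum $\widehat F_2$ over the cells. The null mean is at most $2\epsilon n/\omega$. The standard deviation is $O(\sqrt{Kn^\gamma})$, which is $o(\epsilon n/\omega)$ if $\gamma<1-2a$.

Here $\epsilon=o(\delta_*)$. So if $\mathrm{TV}\ge\rho=C\delta_*$, lemma 2 and $\int\Delta=0$ give $\sum_j(\theta_j)_+\ge cn\rho$. The mean is then at least $cn^2\rho^2/(K\omega^2)$. The threshold $3\epsilon n/\omega$ works if
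$$\rho^2\ge C\epsilon\omega K/n\asymp\epsilon\sqrt{K/n_*},$$
and this holds for our $\rho$.

*Case $a\le s/(2s+d)$.* Now we cannot afford to lose a constant fraction of $\mathrm{TV}$, so we search inside each cell. Take $h$ dyadic.

For a cell $Q$ and an integer $0\le i\le C\log n$, consider the sets $\{z\in Q:p(z)>0\}$. Here $p$ has degree less than $s$, and its coefficients, after rescaling $Q$ to the unit cube, lie in $2^{-i}\mathbb Z\cap[-1,1]$. Divide the weight $2^{-i-1}$ equally among these sets. The weights $w_G$ in one cell then sum to at most $1$, and $\log(2/w_G)\le C(1+i)$ at level $i$.

We reject when $\sum_Gw_G\widehat F_1(G)>K$, summing over all cells and levels. Under the null the mean is nonpositive. Different cells are independent, so the standard deviation is $O(\sqrt{Kn^\gamma})=o(K)$.

Under an alternative, we choose one set $G_Q$ in each cell. If $\Delta$ does not change sign in $Q$, take $i_Q=0$ and $G_Q\in\{\emptyset,Q\}$. Otherwise let $i_Q=\lceil\log_2(1+h^{-s}\sup_Q|\Delta|)\rceil$. Normalizing the Taylor polynomial and rounding it at level $i_Q$ changes the unnormalized polynomial by $O(h^s)$. In both cases we obtain
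$$\int_{G_Q}\Delta\ge\int_Q\Delta_+-Ch^{s+d}.\tag{5}$$

We claim that $\sum_Q(1+i_Q)^2\le CK$. Fix a large $y\le Bh^{-s}$. Call a cell *steep* if $\Delta$ changes sign in it and $\sup_Q|\Delta|\ge yh^s$. Group the cells into dyadic cubes of side comparable to $y^{1/s}h$, on each of which $\Delta$ is within $yh^s/8$ of a polynomial $p$ of degree less than $s$.

If such a cube contains a steep cell, then $p$ is nonconstant and the cell meets $\{p^2=(yh^s/2)^2\}$. By Wongkew (1993), the points of a unit cube within distance $x\le1$ of the zero set of a nonzero polynomial have volume $O(x)$, with a constant depending only on the degree and the dimension. So the fraction of steep cells is $O(y^{-1/s})$. Summing over dyadic $y$ proves the claim.

Put $x_Q=\theta(G_Q)_+/\omega$ and $l_Q=\log(2/w_{G_Q})$. For all real $\theta$ we have $F(\theta)+3\ge\frac12e^{\sqrt{\theta_+/\omega}}$. Hence cell $Q$ contributes to the mean at least
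$$e^{\sqrt{x_Q}-l_Q}-3\ge\tfrac12(\sqrt{x_Q}-l_Q)_+^2-3\ge\tfrac14x_Q-\tfrac12l_Q^2-3.$$
If $\mathrm{TV}\ge2\epsilon+\delta$, then (5) gives $\sum_Q\theta(G_Q)\ge n(\delta-Ch^s)$. The total mean is thus at least $n(\delta-Ch^s)/(4\omega)-CK$. It exceeds $2K$ once $\delta\ge C(h^s+\sqrt{K/n_*})$, which is of order $\delta_*$.

**Lower bound.** The proof of the term $n^{-2s/(4s+d)}$ in appendix C applies to both mechanisms. For the other term we build two priors with matching moments. Fix $L\in(0,1]$ and an integer $D\ge2$. Put $b=L/D^2$, and let $0<t\le cb$.

Let $p$ be a polynomial of degree less than $D$ that is bounded by $1$ on $[-L,-b]$. The extremal property of Chebyshev polynomials bounds it by a constant on $[-L,b]$. Markov's inequality for derivatives then gives $|p(t)-p(-t)|\le Ct/b$. By Hahn–Banach, there is a signed measure $\nu$ on $[-L,-b]$, of norm at most $Ct/b$, with $\int p\,d\nu=p(t)-p(-t)$ for all $p$ of degree less than $D$.

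Put $\mu(dx)=t\,\nu(dx)/x$. Then $\|\mu\|\le Ct^2/b^2$ and $\int|x|\,d|\mu|\le Ct^2/b$. Define
$$\pi_0=\tfrac14\mu_+,\qquad\pi_1=\tfrac14(\delta_t+\delta_{-t}+\mu_-),$$
where $\delta_{\pm t}$ are point masses. Complete each to a probability measure by adding mass at $0$. For $1\le i\le D$, taking $p(x)=x^{i-1}$ gives $\int x^id\mu=t^i+(-t)^i$. So $\pi_0$ and $\pi_1$ share their first $D$ moments.

Fix a smooth density $g_0$ supported in a small part of $\Omega_1$. Place copies $0\le\psi_j\le1$ of a smooth bump in the cells of $\Omega_1$ that avoid this support, with $t=c_0h^s$. Let $g=\sum_ju_j\psi_j$, with independent $u_j$.

- Under $\pi_0$ we have $g\le0$. The intensities $n(1\pm g/2)$ arise from the uniform null through $\Gamma=-g/2$.
- Under $\pi_1$, take $\Delta=\sum_{|u_j|=t}u_j\psi_j-Zg_0$, where $Z$ makes the integral zero. Take $\Gamma=\frac12\sum_{u_j\le-b}|u_j|\psi_j$. The observed intensities are $n(1\pm(g-Zg_0)/2)$.

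The alternatives form a local family, and $\mathrm{TV}\ge c_1t$ with probability $1-o(1)$. Under both priors the expected mass of $\Gamma$ is $O(t^2/b)$. Suppose that
$$t\le c\min(b,\sqrt{\epsilon b}).\tag{6}$$
Then this mass is at most $\epsilon_1=\min(\epsilon,c_1t/4)$ with probability at least $0.99$.

By the Hellinger bound, deleting $Zg_0$ changes the law of the data by $O(\sqrt n\,\mathbb E|Z|)=O(t\sqrt\lambda)$ in total variation. After this deletion, expanding (4) in a power series shows that the two mixtures in one cell are within total variation
$$\Big(\sum_{i>D}\frac{(\lambda L^2)^i}{i!}\Big)^{1/2}.\tag{7}$$

There are two cases to consider.

- If $a<\min(1/2,2s/d)$, take $t=c\delta_*$, $L=\sqrt{\log n/\lambda}$ and $D=\lceil C\log n\rceil$. Then $b\asymp\sqrt{K/n_*}$.
- If $d>4s$ and $a>2s/d$, take $t=c\sqrt\epsilon$, $L=1$ and $D$ a large constant. Then $\lambda\le n^{-c}$.

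In each case (6) holds, $t\sqrt\lambda\to0$, and (7) is $o(1/K)$. The two mixtures are therefore within total variation $o(1)$, and the risk at level $\epsilon_1$ exceeds $0.4$. Lemma 3 gives $\delta_{\rm ob}\ge c_1t/2-20/\sqrt n$. Together with the first term, this proves the lower bound. In the remaining case, $d\le4s$ and $a\ge1/2$, the first term already has the order of the whole rate. ∎

## E Proof for proposition 4

**Part (a).** Let $\rho$ be the stated separation, and choose $h^s\asymp\rho$ so that the error term in lemma 2 is at most $\rho/2$. Let $\gamma_h$ be the $N(0,h^2I)$ density. The test is invariant under rescaling the kernel, so take $k(x,y)=(\gamma_h*\gamma_h)(x-y)$. Its diagonal value is $k_0\asymp K$.

For signed measures, write $\langle\nu,\nu'\rangle=\iint k\,d\nu\,d\nu'$, so that $\|\nu\|=\|\gamma_h*\nu\|_2$. All $O_P$ bounds below are uniform over $\mathcal H$.

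Under fair signs, the squared norm has conditional mean $Nk_0/n^2$ and conditional variance $2n^{-4}\sum_{i\ne j}k(z_i,z_j)^2$. This variance has expectation $O(K/n^2)$. So the squared threshold is at most $Nk_0/n^2+O_P(\sqrt K/n)$.

Write the clean signed empirical measure $n^{-1}\sum_i\sigma_i\delta_{z_i}$ as $\Delta+\xi$. Every feasible $\tau$ gives a measure $\Delta+\xi+\nu$, where $\nu$ is supported on the sample and has total mass $|\nu|\le4\epsilon$. We have
$$\|\Delta+\xi+\nu\|^2=\|\Delta+\nu\|^2+2\langle\Delta,\xi\rangle+2\langle\nu,\xi\rangle+\|\xi\|^2.$$
The following bounds hold simultaneously for all such $\nu$.

1. By Cauchy–Schwarz on the unit cube and lemma 2, $\|\Delta+\nu\|\ge\rho/2-4\epsilon\ge\rho/4$.
2. The variable $\langle\Delta,\xi\rangle$ is centered, with variance at most $2B\|\Delta\|^2/n$. Also $\|\Delta\|\le\|\Delta+\nu\|+4\epsilon\sqrt{k_0}$. Hence $2|\langle\Delta,\xi\rangle|\le\frac12\|\Delta+\nu\|^2+O_P(1/n+\epsilon\sqrt{K/n})$.
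3. Mecke's formula and Bernstein's inequality give $\max_i|\langle\delta_{z_i},\xi\rangle|=O_P(\sqrt{K\log n/n}+K\log n/n)$. The term $|\langle\nu,\xi\rangle|$ is at most $4\epsilon$ times this.
4. The variable $\|\xi\|^2-Nk_0/n^2$ is a double integral against the compensated Poisson process. It has mean zero and variance $8n^{-2}\iint k^2\,dM\,dM=O(K/n^2)$.

So $\widehat L^2$ exceeds the squared threshold with probability at least $0.9$ if
$$\rho^2\ge C\big(\sqrt K/n+\epsilon\sqrt{K\log n/n}+\epsilon K\log n/n\big).$$
Since $K\asymp\rho^{-d/s}$, the stated separation satisfies this. ∎

**Part (b).** Center the cube at the origin. Let $0\le\chi\le1$ be a smooth radial function supported inside it, with $\chi(0)>0$. Let $\chi_1$ be its one-dimensional marginal. For a unit vector $w$, take $p_X+p_Y=2$ and
$$\Delta_w(z)=\alpha\,\chi(z)\langle w,z\rangle,$$
where $\alpha\asymp\epsilon$ is chosen so that $\mathrm{TV}=2\epsilon+\delta$. Apply lemma 1 to the halfspaces indexed by a $c\delta$-net of the sphere. This gives the stated sample size.

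For a frequency $\xi\ne0$, let $w=\xi/|\xi|$ and
$$\widetilde\Delta_\xi(z)=\alpha\,|\xi|^{-1}\chi(z)\sin\langle\xi,z\rangle.$$
Since $|\sin x|\le|x|$, the odd function $\Delta_w-\widetilde\Delta_\xi$ has the sign of $\Delta_w$. Integration by parts gives, for large $|\xi|$,
$$\|\Delta_w-\widetilde\Delta_\xi\|_1=4\epsilon+2\delta-\frac{2\alpha}{|\xi|}\int_0^\infty\chi_1(x)\sin(|\xi|x)\,dx\le4\epsilon+2\delta-\frac{\alpha\chi_1(0)}{|\xi|^2}.$$
This is at most $4\epsilon$ when $\Xi/2\le|\xi|\le\Xi$, where $\Xi=c\delta^{-1/2}$.

The contaminations $(\Delta_w-\widetilde\Delta_\xi)_+/2$ and $(\Delta_w-\widetilde\Delta_\xi)_-/2$ therefore have equal mass, at most $\epsilon$. Adding the same constant to both makes the mass exactly $\epsilon$. Applied to the pairs with differences $\Delta_w$ and $\widetilde\Delta_\xi$, they produce the same observed distribution. So the sharp lower bound is at most the MMD of the second pair, which is $\|\int\widetilde\Delta_\xi(z)\,k(z,\cdot)\,dz\|$.

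By Bessel's inequality,
$$\sum_{\xi\in2\pi\mathbb Z^d}\Big\|\int\chi(z)\sin\langle\xi,z\rangle\,k(z,\cdot)\,dz\Big\|^2\le\kappa.$$
The shell $\Xi/2\le|\xi|\le\Xi$ contains order $\Xi^d$ of these frequencies. For one of them the squared MMD is at most $C\kappa\,\Xi^{-d-2}$, which is $O(\kappa\,\delta^{(d+2)/2})$. ∎
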